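# Square-Root and Corruption-Independent Regret Bounds in Online Inverse Linear Optimization under M-Convex Action Sets

Claude

*Autonomous unpublished manuscript*

## Abstract

In online inverse linear optimization, a learner recommends actions while observing the choices of an agent with a hidden linear objective. For M-convex action sets in dimension $d$, Oki and Sakaue (2026) proved a regret bound of $O((C+1)d\log d)$ when $C$ of the observed choices are corrupted, and asked for the tight dependence on $C$. Under the same assumptions on the instance, we obtain

$$O\Big(\min\big\{d\log d+\sqrt{Cd\log d},\ d^2\big\}\Big)$$

without knowing $C$. In particular, the regret stays bounded however many choices are corrupted: a cycle-canceling algorithm has regret at most $d(d-1)/2$ against every agent. A lower bound for randomized learners shows that our rate is optimal for $16d\log_2 d\le C\le d^{3-\varepsilon}$ and for $C\ge d^3$, and is within a factor of $O(\sqrt{\log d})$ in between. The algorithm attaining this rate in full generality inspects the current action set and takes exponential time. For action sets of polynomial diameter, we also give a deterministic polynomial-time algorithm that fixes its estimate in advance and is optimal in the same two ranges. It permits ties in the objective and replaces $C$ with the agent's cumulative suboptimality.

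## 1 Introduction

Inverse optimization seeks an objective that explains observed decisions (Ahuja and Orlin, 2001). In its online form (Bärmann et al., 2017; Gollapudi et al., 2021), an *agent* faces the problem

$$\text{maximize }\langle w^*,x\rangle\quad\text{subject to }x\in X_t$$

in rounds $t=1,\dots,T$. A *learner*, who does not know $w^*\in\mathbb R^d$, recommends an action and then sees the agent's choice. The *regret* is the total value of the agent's choices minus that of the recommendations.

Oki and Sakaue (2026) studied M-convex action sets, which include the bases of matroids. Assuming that objective values within a round differ by $O(1)$, they obtained regret $O(d\log d)$ for an optimal agent and $O((C+1)d\log d)$ for an agent who is suboptimal in $C$ rounds. They left open both the tight dependence on $C$ and a finite bound in terms of the agent's cumulative suboptimality $\Delta$.

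Horizon-independent bounds have since been found for general action sets under norm constraints (Cai et al., 2026; Sakaue, 2026b,c; Gupta et al., 2026; Zhou, 2026). The robust guarantees in this literature diverge as the corruption grows, and for general action sets they must (Remark 6.3). We show that M-convex sets behave differently.

**Table 1.** Regret under corrupted feedback. A learner is *proper* if it fixes its estimate before seeing $X_t$. The parameter $L$ bounds the $\ell_\infty$-diameters of the action sets, and $\Delta\le C$.

| | Reference | Regret bound | Note |
|---|---|---|---|
| Upper | Sakaue et al. (2025) | $O(d\log T+\sqrt{\Delta d\log T})$ | Bounded norms |
| | Sakaue (2026c) | $O(\sqrt d+d^{1/4}\sqrt\Delta)$ | $w^*$ and $X_t$ in the unit ball |
| | Oki and Sakaue (2026) | $O((C+1)d\log d)$ | M-convex; proper |
| | Theorem 3.1 | $d(d-1)/2$ | M-convex; proper, polynomial time |
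| | Theorem 4.2 | $O(\min\{d\log d+\sqrt{Cd\log d},\,d^2\})$ | M-convex |
| | Corollary 5.4 | $O(\min\{d\log d+\sqrt{\Delta d\log d}+\frac{\Delta\log^2d}{d},\,d^2\})$ | M-convex, $L\le d^{O(1)}$; proper, polynomial time |
| Lower | Theorem 6.2 | $\Omega\big(\sqrt{\bar Cd\log(2d^3/\bar C)}\big)$, $\bar C=\min\{C,d^3\}$ | M-convex, $L\le d^3$, $C\ge16d\log_2d$ |

### 1.1 Our Contribution

We represent the accumulated difference between the agent's and the learner's actions as a flow on the $d$ coordinates. A directed cycle in this flow has value zero under every objective. It can therefore be canceled at no cost, without deciding which observation was corrupted and without restarting. This leads to the following results.

- **A bound independent of the corruption.** A proper polynomial-time algorithm has regret at most $d(d-1)/2$ against an arbitrary agent (Theorem 3.1).
- **Square-root dependence below that level.** We improve $O((C+1)d\log d)$ to $O(\min\{d\log d+\sqrt{Cd\log d},d^2\})$, with no bound on the norms of $w^*$ or of the actions (Theorem 4.2). The uncorrupted rate thus survives $O(d\log d)$ corruptions. This algorithm is neither proper nor efficient.
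- **Cumulative suboptimality in polynomial time.** For $L\le d^{O(1)}$, a proper polynomial-time algorithm achieves this bound with $\Delta$ in place of $C$, up to a term that matters only when $\Delta$ is within polylogarithmic factors of $d^3$. For matroids this term disappears (Corollary 5.4).
- **A lower bound.** The dependence on $C$ is optimal for $16d\log_2d\le C\le d^{3-\varepsilon}$, for any fixed $\varepsilon>0$, and for $C\ge d^3$ (Theorem 6.2).

All three algorithms are deterministic, and none uses $T$, $C$, or $\Delta$.

**Organization.** Section 2 sets up the problem. Sections 3–5 present the three algorithms, Section 6 proves the lower bound, and Section 7 discusses what remains open.

### 1.2 Related Work

Under Euclidean normalization and optimal feedback, Cai et al. (2026) obtained $O(d)$ regret efficiently. Sakaue (2026b), Gupta et al. (2026), and Zhou (2026) reached the optimal $O(\sqrt d)$, and Sakaue (2026c) added square-root dependence on $\Delta$, also for other domains. These bounds scale with the sizes of the objective domain and of the action sets, which the present assumption does not control. For example, the sets $\{\mathbf e_i,\mathbf e_{i+1}\}$ with $w^*(i)=i$ are admissible here, and the rescaled unit-ball bound is then $O(d^2+d\sqrt\Delta)$. Kitaoka (2026) proved finite mistake bounds for bounded integer action sets.

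Learning only the order of the components of $w^*$ gives bounds linear in $C$. Alon et al. (2026) showed that learning an order from counterexamples with $C$ lies takes $\Theta(d\log d+dC)$ queries. If $X_t$ is visible, weighted majority over all orders (Littlestone and Warmuth, 1994) makes $O(d\log d+C)$ mistakes, and Section 4 uses this as one ingredient.

Two older lines of work anticipate boundedness. The perceptron cycling theorem (Block and Levin, 1970; see Gelfand et al., 2010, for structured outputs) bounds a sum of perceptron updates drawn from a fixed finite set, by a constant that depends on that set. In the carpool problem, which corresponds to the action sets $\{\mathbf e_i,\mathbf e_j\}$, the deterministic imbalance per vertex is $\Theta(d)$ (Ajtai et al., 1998). Theorem 3.1 gives an explicit bound, free of any norm, for all M-convex sets. Our lower bound applies the pairing adversary from the carpool problem recursively.

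## 2 Preliminaries

**Notation.** Throughout, $d\ge2$ and $[d]=\{1,\dots,d\}$. We write $\mathbf e_i$ for the $i$th unit vector and $\chi_S$ for the indicator vector of $S\subseteq[d]$. Let $x(S)=\sum_{i\in S}x(i)$, $a_+=\max\{a,0\}$, and $\|x\|_H^2=x^\top Hx$.

An *arc* is a pair $(i,j)$ of distinct elements of $[d]$. A *flow* $F$ assigns a nonnegative number to each arc, and its *boundary* is

$$\partial F=\sum_{(i,j)}F(i,j)(\mathbf e_i-\mathbf e_j).$$

A flow is *acyclic* if its support has no directed cycle, including cycles of length two. The operation $\mathrm{Cancel}(F)$ repeatedly picks a cycle in the support and subtracts the smallest value on it from each of its arcs. After at most $d^2$ steps, it returns an acyclic flow $F'\le F$ with $\partial F'=\partial F$.

### 2.1 Problem Setting

In round $t$, the learner selects an estimate $\hat w_t$, recommends $\hat x_t\in\arg\max_{x\in X_t}\langle\hat w_t,x\rangle$, and observes the agent's action $x_t\in X_t$. Like Oki and Sakaue (2026, Section 2.1), we let the learner know $X_t$ at the start of the round. Only Section 4 uses this knowledge to select $\hat w_t$. Define

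$$g_t=x_t-\hat x_t,\qquad r_t=\langle w^*,g_t\rangle,\qquad R_T=\sum_{t=1}^Tr_t.$$

A round with $g_t\neq0$ is a *mistake*.

**Assumption 2.1.** Each $X_t\subseteq\mathbb Z^d$ is a finite M-convex set, and $\langle w^*,x-x'\rangle\le1$ for all $x,x'\in X_t$.

Replacing $1$ by another constant rescales our bounds and leaves the algorithms unchanged. Oki and Sakaue also assume that $w^*$ has distinct components. Among our upper bounds, only those of Section 4 and Remark 3.2 need this. We let $L\ge1$ be an upper bound on $\|x-x'\|_\infty$ over all $t$ and $x,x'\in X_t$. For matroids, $L=1$.

### 2.2 Corrupted Feedback

The agent may choose any $x_t\in X_t$. Let

$$\delta_t=\max_{x\in X_t}\langle w^*,x-x_t\rangle,\qquad \Delta=\sum_{t=1}^T\delta_t,\qquad C=|\{t:\delta_t>0\}|.$$

Then $\Delta\le C$. The quantity $r_t+\delta_t\in[0,1]$ is the suboptimality of $\hat x_t$, and hence

$$r_t^2\le|r_t|\le\min\{1,\ r_t+2\delta_t\}.\tag{1}$$

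The regret against the optimal actions is $R_T^*=R_T+\Delta$, so all our upper bounds transfer to it by adding $\Delta$. Oki and Sakaue (2026, Section 2.2) remark that $R_T$ is $\Omega(C)$ in the worst case. That statement holds for $R_T^*$, but Theorem 3.1 shows that it fails for $R_T$.

### 2.3 M-Convex Set

A nonempty set $X\subseteq\mathbb Z^d$ is *M-convex* if, whenever $x,y\in X$ and $x(i)>y(i)$, some $j$ with $x(j)<y(j)$ satisfies $x-\mathbf e_i+\mathbf e_j\in X$ and $y+\mathbf e_i-\mathbf e_j\in X$. We use the polyhedral description of such sets and the greedy theorem.

**Proposition 2.2** (Murota, 2003, Chapter 4). *Let $X$ be finite and M-convex, and let $f(S)=\max_{x\in X}x(S)$. Then $f$ is submodular and*

$$X=\{x\in\mathbb Z^d: x([d])=f([d]),\ x(S)\le f(S)\text{ for all }S\subseteq[d]\}.$$

*For every chain of subsets of $[d]$, some $x\in X$ satisfies $x(S)=f(S)$ for all $S$ in the chain.*

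The next decomposition is familiar from the theory of submodular flows (see Fujishige, 2005). We include a proof.

**Lemma 2.3.** *Let $X$ be finite and M-convex, and let $x,y\in X$. There is an integer flow $\lambda$ such that $\partial\lambda=x-y$ and $y+\lambda(i,j)(\mathbf e_i-\mathbf e_j)\in X$ for every arc $(i,j)$.*

*Proof.* The function $\sigma(S)=f(S)-y(S)$ is nonnegative and submodular. Hence both $\sigma(S\cup S')$ and $\sigma(S\cap S')$ are at most $\sigma(S)+\sigma(S')$.

Let $c(i,j)=\min\{\sigma(S):i\in S,\ j\notin S\}$, attained by $S_{ij}$. By Proposition 2.2, an integer $\alpha\ge0$ satisfies $y+\alpha(\mathbf e_i-\mathbf e_j)\in X$ exactly when $\alpha\le c(i,j)$. Every nonempty $S\subsetneq[d]$ equals $\bigcup_{i\in S}\bigcap_{j\notin S}S_{ij}$, so

$$(x-y)(S)\le\sigma(S)\le\sum_{i\in S,\,j\notin S}c(i,j).$$

Also, $(x-y)([d])=0$. By the flow feasibility theorem (Gale, 1957), these conditions guarantee an integer flow $\lambda\le c$ with boundary $x-y$. ∎

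Let $\lambda_t$ denote such a flow for $(X,x,y)=(X_t,x_t,\hat x_t)$, so that $\partial\lambda_t=g_t$. The point $\hat x_t+\lambda_t(i,j)(\mathbf e_i-\mathbf e_j)$ is feasible. Comparing it with an optimal action for $w^*$ gives

$$\lambda_t(i,j)\,\big(w^*(i)-w^*(j)\big)_+\le r_t+\delta_t\le1.\tag{2}$$

If $\hat w_t$ has distinct components, comparing the same point with $\hat x_t$ gives

$$\lambda_t(i,j)>0\ \Longrightarrow\ \hat w_t(i)<\hat w_t(j).\tag{3}$$

Since the exchanges are taken at the learner's action, neither fact requires the agent to be optimal.

## 3 Warm-up: $O(d^2)$-Regret Algorithm under Unlimited Corruptions

Algorithm 1 stores an acyclic flow with boundary $\sum_{s<t}g_s$ and predicts a topological order of it.

> **Algorithm 1: Cycle canceling.** Set $F_1=0$. For $t=1,2,\dots$:
>
> 1. Choose $\hat w_t$ with distinct components such that $\hat w_t(i)>\hat w_t(j)$ whenever $F_t(i,j)>0$.
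> 2. Recommend $\hat x_t$, observe $x_t$, and compute $\lambda_t$.
> 3. Set $F_{t+1}=\mathrm{Cancel}(F_t+\lambda_t)$.

**Theorem 3.1.** *Under Assumption 2.1, Algorithm 1 satisfies $R_T\le d(d-1)/2$ for every $T$ and every sequence of actions $x_t\in X_t$.*

*Proof.* We show by induction that $F_t(i,j)(w^*(i)-w^*(j))_+\le1$ on every arc. By (3) and Step 1, the supports of $F_t$ and $\lambda_t$ are disjoint. The inequality therefore holds for $F_t+\lambda_t$, by the induction hypothesis and (2). Canceling cycles only decreases the flow, so it holds for $F_{t+1}$.

Since $\partial F_{T+1}=\sum_{t\le T}g_t$, we have

$$R_T=\sum_{(i,j)}F_{T+1}(i,j)\big(w^*(i)-w^*(j)\big).$$

Each term is at most one, and at most $d(d-1)/2$ terms are positive. ∎

**Remark 3.2.** The proof of Oki and Sakaue's robust bound shows that their algorithm makes $O((C+1)d\log d)$ mistakes. Running it until $d^2$ mistakes have occurred and then starting Algorithm 1 gives a proper learner with regret $O(\min\{(C+1)d\log d,d^2\})$.

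**Time complexity.** Doubling and binary search find all $c(i,j)$ with $O(d^2\log(2L))$ membership queries to $X_t$. The remaining work is one linear optimization, one maximum flow, cycle canceling, and a topological sort. The stored values are integers at most $L$, so the cost does not grow with $t$.

## 4 $O(\min\{d\log d+\sqrt{Cd\log d},\,d^2\})$-Regret Algorithm

In this section, $w^*$ has distinct components. We precede Algorithm 1 with a voting phase that ends after

$$M_0=\lceil d^3/\ln d\rceil$$

mistakes. Two kinds of experts vote. The first kind keeps the number $M$ of mistakes at $O(d\log d+C)$. The second kind ensures that these mistakes cost only $O(d\log d+\sqrt{Md\log d})$ in total.

The difficulty is that the gaps between components of $w^*$ can have arbitrarily different scales, so no fixed finite grid approximates them all. We instead describe each gap relative to the first observed action set on which it matters. Indexing experts by such times follows Ben-David et al. (2009).

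Define the *width* $b_X(v)=\max_{x,x'\in X}\langle v,x-x'\rangle$, and write $b_X(S)=b_X(\chi_S)$. For a permutation $\pi$ of $[d]$, let $S_k^\pi=\{\pi(1),\dots,\pi(k)\}$. Let $Y_s$ be the action set at the $s$th mistake, and put $Q=dM_0$.

Each expert $e$ has a rate $\eta_e\le1/2$. In round $t$ it supplies a score $\varphi_{e,t}:X_t\to\mathbb R$ whose values differ by at most one.

- An **order expert** is a permutation $\pi$ and has rate $1/2$. Its score is the indicator of the point of $X_t$ that maximizes $x(S_k^\pi)$ for all $k$. This point exists by Proposition 2.2. It is unique and is a vertex of $\operatorname{conv}X_t$.
- A **value expert** consists of a permutation $\pi$, a rate in $\{1/2,1/3,\dots,1/M_0\}$, and pairs $(s_k,q_k)\in[M_0]\times\{0,Q^{-2},2Q^{-2},\dots,1\}$ for $k\in[d-1]$. Set $a_{k,t}=q_k/b_{Y_{s_k}}(S_k^\pi)$ if the $s_k$th mistake occurred before round $t$ and the denominator is positive, and $a_{k,t}=0$ otherwise. With $v_t=\sum_ka_{k,t}\chi_{S_k^\pi}$, the score is $\langle v_t,\cdot\rangle$ if $b_{X_t}(v_t)\le1$, and zero otherwise.

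Let $\mathcal E$ be the set of all experts and let $\ell=\ln|\mathcal E|$. Since $|\mathcal E|\le2\,d!\,M_0^d(Q^2+1)^{d-1}$, we have $1\le\ell=O(d\log d)$. The weights follow the Prod update of Cesa-Bianchi et al. (2007).

> **Algorithm 2: Voting followed by cycle canceling.** Set $W_e=1$ for all $e\in\mathcal E$. While fewer than $M_0$ mistakes have occurred:
>
> 1. Recommend a vertex $\hat x_t$ of $\operatorname{conv}X_t$ that maximizes $\sum_e\eta_eW_e\varphi_{e,t}(x)$ over $x\in X_t$.
> 2. Observe $x_t$ and multiply each $W_e$ by $1+\eta_e\big(\varphi_{e,t}(x_t)-\varphi_{e,t}(\hat x_t)\big)$.
>
> Run Algorithm 1 on all remaining rounds.

The objective in Step 1 is a linear function plus nonnegative bonuses at vertices, so some vertex maximizes it. The estimate $\hat w_t$ is any vector for which this vertex is the unique maximizer.

**Lemma 4.1.** *For every run, there are $\pi$ and $(s_k,q_k)_{k\in[d-1]}$ such that the value experts with these parameters satisfy*

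$$\sum_tr_t\le d+\sum_t\rho_t,\qquad\text{where }\rho_t=\varphi_{e,t}(x_t)-\varphi_{e,t}(\hat x_t)$$

*and both sums range over the voting phase.*

*Proof.* Let $\pi$ sort $w^*$ in decreasing order. Put $S_k=S_k^\pi$ and $\gamma_k=w^*(\pi(k))-w^*(\pi(k+1))>0$. Then $w^*$ differs from $\sum_k\gamma_k\chi_{S_k}$ by a multiple of the all-ones vector, which is orthogonal to every difference of points of $X_t$.

Apply Proposition 2.2 to the chain $(S_k)$ and to the chain of its complements. One point of $X_t$ maximizes all $x(S_k)$, and another minimizes all of them. Therefore

$$\sum_k\gamma_kb_{X_t}(S_k)=b_{X_t}(w^*)\le1.\tag{4}$$

Call $k$ *active* if $\gamma_kb_{Y_s}(S_k)\ge1/Q$ at some mistake $s$ of the voting phase. For active $k$, let $s_k$ be the first such $s$, and let $q_k$ be $\gamma_kb_{Y_{s_k}}(S_k)$ rounded down to a multiple of $Q^{-2}$. For the other $k$, let $(s_k,q_k)=(1,0)$.

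We always have $0\le a_{k,t}\le\gamma_k$. For active $k$, we also have $a_{k,t}\ge(1-1/Q)\gamma_k$ after the $s_k$th mistake. By (4), $b_{X_t}(v_t)\le1$ in every round, so $\rho_t=\langle v_t,g_t\rangle$ and

$$r_t-\rho_t\le\sum_k(\gamma_k-a_{k,t})\,b_{X_t}(S_k)\le1.$$

Consider a mistake whose index is not $s_k$ for any active $k$. Each summand is then at most $1/Q$. If $k$ is inactive or the mistake precedes $s_k$, this holds by definition. If the mistake follows $s_k$, it holds by (4) and the lower bound on $a_{k,t}$.

There are at most $d-1$ other mistakes, and rounds without a mistake have $r_t=\rho_t=0$. Thus $\sum_t(r_t-\rho_t)\le d-1+M_0d/Q=d$. ∎

**Theorem 4.2.** *Under Assumption 2.1, if $w^*$ has distinct components, Algorithm 2 satisfies*

$$R_T=O\Big(\min\big\{d\log d+\sqrt{Cd\log d},\ d^2\big\}\Big).$$

*Proof.* The weights stay positive, and the choice in Step 1 ensures that their sum never increases. Hence $\ln W_e\le\ell$ for every expert at all times. Let $M\le M_0$ be the number of mistakes in the voting phase.

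Consider the order expert that sorts $w^*$. Its weight is multiplied by $3/2$ at each uncorrupted mistake and by at least $1/2$ at each corrupted mistake. It is unchanged in other rounds. Thus $M\ln(3/2)-C\ln3\le\ell$, and

$$M\le\min\{3(\ell+C),\ M_0\}.\tag{5}$$

Next, take the value expert of Lemma 4.1 with rate $1/p$, where $p=2+\lfloor\sqrt{M/\ell}\rfloor\le M_0$. We have $\sum_t\rho_t^2\le M$, and $\ln(1+z)\ge z-z^2$ for $|z|\le1/2$. It follows that $\ell\ge p^{-1}\sum_t\rho_t-p^{-2}M$. The regret of the voting phase is therefore at most

$$d+p\ell+M/p\le d+2\ell+2\sqrt{M\ell}.$$

Algorithm 1 starts only if $M=M_0$. In that case, Theorem 3.1 bounds its regret by $d^2\le\sqrt{Md\ln d}$. Altogether, $R_T=O(d\log d+\sqrt{Md\log d})$, and (5) completes the proof. ∎

**Time complexity.** Algorithm 2 maintains $\exp(O(d\log d))$ weights. The next section avoids this enumeration, at the price of a logarithmic dependence on $L$.

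## 5 Polynomial-Time Algorithm under Cumulative Suboptimality

We now allow ties in $w^*$. We combine cycle canceling with the second-order perceptron (Cesa-Bianchi et al., 2005), which Sakaue (2026a) applied to this problem with a regret bound that grows with $\log T$.

Each arc has a capacity, initially zero. If $\lambda_t$ fits within the capacities, the flow absorbs the round. Otherwise, we make a perceptron update and slightly enlarge one violated capacity. This limits the number of perceptron updates for every agent, and (2) lets us charge the capacities to the learner's suboptimality.

> **Algorithm 3: Capacitated cycle canceling.** Fix an integer $N\ge2$. Set $\theta_1=0$, $H_1=d^{-3}I$, and $K_1=0$. For $t=1,2,\dots$:
>
> 1. Let $F_t$ be an acyclic minimizer of $\|\theta_t-\partial F\|^2_{H_t^{-1}}$ over flows $F\le K_t$. Put $p_t=\theta_t-\partial F_t$ and $u_t=H_t^{-1}p_t$.
> 2. Sort $[d]$ by decreasing $u_t$, breaking ties by a topological order of $F_t$. Let $\hat w_t$ take the values $d,d-1,\dots,1$ in this order.
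> 3. Recommend $\hat x_t$, observe $x_t$, and compute $\lambda_t$. Set $\theta_{t+1}=\theta_t+g_t$.
> 4. If $\lambda_t\le K_t$, set $H_{t+1}=H_t$ and $K_{t+1}=K_t$.
> 5. Otherwise, set $H_{t+1}=H_t+g_tg_t^\top$. Choose one arc with $\lambda_t(i,j)>K_t(i,j)$, and obtain $K_{t+1}$ by increasing its capacity by $\lambda_t(i,j)/N$.

Applying Cancel to any minimizer gives the acyclic minimizer in Step 1. Let $\mathcal I$ be the set of rounds up to $T$ that execute Step 5, and define

$$\Phi_t=\|p_t\|_{H_t^{-1}}^2,\qquad\kappa=1+\lceil\log_2L\rceil,\qquad\Lambda=d\ln(1+d^5N\kappa L^2).$$

We first bound the number of updates and the value of the capacities.

**Lemma 5.1.** *We have $|\mathcal I|\le d^2N\kappa$ and*

$$\sum_{(i,j)}K_{T+1}(i,j)\big(w^*(i)-w^*(j)\big)_+\le\min\Big\{\frac{R_T+\Delta}{N},\ d^2\Big\}.$$

*Proof.* Positive entries of $\lambda_t$ lie in $[1,L]$. After $N$ increases, the capacity of an arc is at least one. Each later increase multiplies it by at least $1+1/N$, so every $N$ further increases at least double it. After $N\kappa$ increases it is at least $L$, and the arc is never chosen again. This bounds $|\mathcal I|$.

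By (2), round $t$ increases the displayed sum by at most $(r_t+\delta_t)/N$. These numbers are nonnegative and add up to $(R_T+\Delta)/N$.

Finally, if round $t$ is the last increase on $(i,j)$, then $K_{T+1}(i,j)\le2\lambda_t(i,j)$. By (2), this arc contributes at most two. At most $d(d-1)/2$ arcs contribute, so the sum is at most $d^2$. ∎

The next lemma shows that absorbed rounds do not increase the potential, however many of them there are.

**Lemma 5.2.** *We have $\Phi_{T+1}\le\Lambda$.*

*Proof.* If $F_t(i,j)>0$, decreasing it by $\epsilon$ changes the objective in Step 1 by $2\epsilon(u_t(i)-u_t(j))+O(\epsilon^2)$. Optimality gives $u_t(i)\ge u_t(j)$, and Step 2 then gives $\hat w_t(i)>\hat w_t(j)$. Together with (3), this shows

$$\lambda_t(i,j)>0\ \Longrightarrow\ F_t(i,j)=0\ \text{ and }\ u_t(i)\le u_t(j).\tag{6}$$

Suppose $t\notin\mathcal I$. By (6), $F_t+\lambda_t\le K_t$. This flow is feasible in round $t+1$ and leaves the same residual $p_t$. Hence $\Phi_{t+1}\le\Phi_t$.

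Suppose $t\in\mathcal I$, and put $a=\langle u_t,g_t\rangle$ and $s=\|g_t\|_{H_t^{-1}}^2$. Since $g_t=\partial\lambda_t$, (6) gives $a\le0$. The flow $F_t$ remains feasible, so the Sherman–Morrison formula yields

$$\begin{aligned}\Phi_{t+1}\le\|p_t+g_t\|^2_{H_{t+1}^{-1}}&=\Phi_t+2a+s-\frac{(a+s)^2}{1+s}\\&=\Phi_t+\frac{s+2a-a^2}{1+s}\le\Phi_t+\ln(1+s).\end{aligned}$$

Here $1+s=\det H_{t+1}/\det H_t$. We have $\Phi_1=0$ and $\|g_t\|_2^2\le dL^2$. Telescoping and the AM–GM inequality on the eigenvalues give

$$\Phi_{T+1}\le\ln\det(d^3H_{T+1})\le d\ln\big(1+d^3|\mathcal I|L^2\big)\le\Lambda.\qquad∎$$

**Theorem 5.3.** *Under Assumption 2.1, Algorithm 3 satisfies*

$$R_T=O\Big(\min\Big\{\Lambda+\sqrt{\Lambda\Delta}+\frac\Delta N,\ \ d^2+d\sqrt{N\kappa\Lambda}\Big\}\Big).$$

*Proof.* Form an undirected graph on $[d]$ by joining $i$ and $j$ whenever $\lambda_t(i,j)>0$ for some $t\le T$. By integrality, Lemma 2.3, and Assumption 2.1, each edge has $|w^*(i)-w^*(j)|\le1$. On each connected component, subtract from $w^*$ its minimum on that component. The resulting vector $w^\circ$ lies in $[0,d]^d$.

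All $\lambda_t$ and $F_{T+1}$ are supported on edges of this graph. Thus $w^\circ$ and $w^*$ have the same inner products with every $g_t$, with $\partial F_{T+1}$, and with $p_{T+1}$. By (1) and Lemma 5.1,

$$\|w^\circ\|_{H_{T+1}}^2\le1+\sum_{t\in\mathcal I}r_t^2\le1+\min\{R_T+2\Delta,\ d^2N\kappa\}.$$

Write $R_T=\langle w^\circ,p_{T+1}\rangle+\langle w^*,\partial F_{T+1}\rangle$. Bound the first term by the Cauchy–Schwarz inequality and Lemma 5.2, and the second by $F_{T+1}\le K_{T+1}$ and Lemma 5.1. This gives

$$R_T\le\sqrt{\Lambda\big(1+\min\{R_T+2\Delta,\ d^2N\kappa\}\big)}+\min\Big\{\frac{R_T+\Delta}N,\ d^2\Big\}.$$

Taking the second entry of each minimum proves the second bound. For the first bound, we may assume $R_T\ge0$ and take the first entries. Using $N\ge2$ and $\sqrt{\Lambda R_T}\le\Lambda+R_T/4$, we obtain

$$R_T\le4\Lambda+4\sqrt{\Lambda(1+2\Delta)}+4\Delta/N.$$

Since $\Lambda\ge1$, the claim follows. ∎

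**Corollary 5.4.** *Suppose $L\le d^{O(1)}$, and let $N=2+\lfloor d/(\kappa\ln d)\rfloor$. Then Algorithm 3 satisfies*

$$R_T=O\Big(\min\Big\{d\log d+\sqrt{\Delta d\log d}+\frac{\Delta\kappa\log d}{d},\ d^2\Big\}\Big),$$

*where $\kappa=O(\log d)$. If $L=O(1)$, as for matroids, then $R_T=O(\min\{d\log d+\sqrt{\Delta d\log d},\,d^2\})$.*

*Proof.* Substitute $\Lambda=O(d\log d)$, $N\kappa=O(d/\log d)$, and $1/N\le\kappa\ln d/d$ into Theorem 5.3. The term linear in $\Delta$ is dominated by the square-root term when $\Delta\le d^3/(\kappa^2\log d)$. If $\kappa=O(1)$ and $\Delta$ is larger, the square-root term is already $\Omega(d^2)$. ∎

**Time complexity.** Beyond the operations of Algorithm 1, each round solves a convex quadratic program with $O(d^2)$ variables and box constraints. This can be done exactly in polynomial time (Kozlov et al., 1980). The entries of $d^3H_t$, $NK_t$, and $\theta_t$ are integers bounded by a polynomial in $d$, $N$, and $L$. For $\theta_t=p_t+\partial F_t$, this follows from $\|p_t\|_2^2\le\Lambda\operatorname{tr}H_t$. Given the oracles for $X_t$, a round therefore takes time polynomial in $d$ and $\log(NL)$, independently of $t$.

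## 6 Lower Bound

Fix a randomized learner, which may know $T$ and $C$ and may see $X_t$ before acting. Once $X_1,x_1,\dots,X_{t-1},x_{t-1},X_t$ are fixed, its mean recommendation $\bar x_t=\mathbb E[\hat x_t]$ is determined. We build the instance from these means alone, so neither the sequence nor $w^*$ depends on the learner's random draws.

The first step adapts the pairing adversary of Ajtai et al. (1998) to fractional recommendations.

**Lemma 6.1.** *Let $h$ and $q$ be positive integers, and let $B\subseteq[d]$ have even size $b\ge16h$. Any fixed history can be extended by at most $16bh^2$ rounds, with M-convex action sets of the form*

$$\{z\mathbf e_i+(q-z)\mathbf e_j:z=0,\dots,q\},\qquad i,j\in B,$$

*so that the following holds. The vector $\theta=q^{-1}\sum_t(x_t-\bar x_t)$, summed over the new rounds, satisfies $\|\theta\|_1\ge bh/2$. Moreover, $\theta(U)\ge\|\theta\|_1/4$ for some $U\subset B$ of size $b/2$.*

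*Proof.* Start from $\theta=0$. While there are distinct $i,j\in B$ with $|\theta(i)|,|\theta(j)|<h$ and $|\theta(i)-\theta(j)|\le1/4$, present the segment for $i$ and $j$. Let $x_t$ be an endpoint farthest from $\bar x_t$. Then $\theta$ changes by $\alpha(\mathbf e_i-\mathbf e_j)$ with $1/2\le|\alpha|\le1$, and $\|\theta\|_2^2$ grows by

$$2\alpha^2+2\alpha\big(\theta(i)-\theta(j)\big)\ge2\alpha^2-|\alpha|/2\ge1/4.$$

Throughout, $\|\theta\|_\infty\le h+1\le2h$, so the process stops within $16bh^2$ rounds. At that point, the components on $B$ that lie in $(-h,h)$ are more than $1/4$ apart. There are at most $8h\le b/2$ of them, which proves $\|\theta\|_1\ge bh/2$.

Let $U$ index the $b/2$ largest components on $B$, and let $\mu$ be the smallest of these components. Put $D=\sum_{i\in B}|\theta(i)-\mu|$. Since $\theta(B)=0$, we have $D=2\theta(U)$ and $b|\mu|\le D$. Hence $\|\theta\|_1\le D+b|\mu|\le4\theta(U)$. ∎

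We apply the lemma recursively to the two halves of $B$, lengthening the segments as the differences in $w^*$ shrink.

**Theorem 6.2.** *Let $d\ge16$ and $16d\log_2d\le C\le T$, and put $\bar C=\min\{C,d^3\}$. For every randomized learner, there is a fixed instance with at most $C$ corrupted rounds on which*

$$\mathbb E[R_T]=\Omega\Big(\sqrt{\bar C\,d\log(2d^3/\bar C)}\Big).$$

*The instance satisfies Assumption 2.1 with $L\le d^3$, and $w^*$ has distinct components. For $C\ge d^3$, the bound is $\Omega(d^2)$ and all action sets are base sets of rank-one matroids.*

*Proof.* Let $n$ be the largest power of two not exceeding $d$, and set

$$C'=\min\{C,n^3/16\},\quad\xi=n^3/C',\quad m=\lfloor\tfrac12\log_2\xi\rfloor-1,\quad h=\Big\lfloor\sqrt{C'/(16mn)}\Big\rfloor.$$

Since $\xi\ge16$, we have $m\ge1$. If $C'=C$, then $\xi\le n^2$, so $m\le\log_2d$ and $h\ge1$. Otherwise, $m=1$ and $h=n/16\ge1$. In both cases,

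$$16h\le4n/\sqrt\xi\le n/2^{m-1}.\tag{7}$$

We split $[n]$ recursively into halves. At level $k=0,\dots,\log_2n-1$, the blocks have size $n/2^k$. For $k<m$, apply Lemma 6.1 with $q=5^k$ to each block $B$ in turn, which (7) permits, and split $B$ into $U$ and $B\setminus U$. For $k\ge m$, choose the half $U$ of each block arbitrarily and add no rounds. Let $U_k$ be the union of the chosen halves at level $k$.

This uses at most $16mnh^2\le C$ rounds. Fill the remaining rounds with $X_t=\{\mathbf e_1\}$, so that at most $C$ rounds can be corrupted. Define

$$w^*(i)=\frac12\sum_k5^{-k}\chi_{U_k}(i)\quad(i\le n),\qquad w^*(i)=-i\quad(i>n).$$

These components are distinct. Within a block of level $k$ they differ by at most $\frac58\cdot5^{-k}$, so Assumption 2.1 holds. All diameters are at most $5^{m-1}\le d^3$.

Consider a block $B$ of level $k<m$ and its vector $\theta$, which is supported on $B$ and sums to zero. For $l<k$, the set $U_l$ contains $B$ or is disjoint from it, so $\theta(U_l)=0$. For $l>k$, we have $|\theta(U_l)|\le\|\theta\|_1/2$. The expected regret in the rounds of $B$ is therefore

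$$5^k\langle w^*,\theta\rangle=\frac12\sum_{l\ge k}5^{k-l}\theta(U_l)\ge\frac12\Big(\frac14-\frac18\Big)\|\theta\|_1\ge\frac{|B|h}{32}.$$

Summing over blocks and levels, and using $\lfloor z\rfloor\ge z/2$ for $z\ge1$, gives

$$\mathbb E[R_T]\ge\frac{mnh}{32}\ge\frac{\sqrt{C'mn}}{256}.$$

We have $n>d/2$ and $\bar C/128\le C'\le\bar C$. Also, $m\ge\frac16\log_2\xi$ and $\xi^2\ge16\xi\ge2d^3/\bar C$. These inequalities give the claimed bound. If $C\ge d^3$, then $m=1$, so every nonsingleton action set has the form $\{\mathbf e_i,\mathbf e_j\}$. ∎

Since $\Delta\le C$, the same lower bound holds for a budget on the cumulative suboptimality.

**Remark 6.3.** Without structure on the action sets, no bound can be independent of both $T$ and $C$, even for $d=2$. In a standard construction, $X_t=\{\pm z_t/2\}$, where $z_t$ is a unit vector orthogonal to $\theta_t=\sum_{s<t}(x_s-\bar x_s)$, and $x_t$ is an action farthest from $\bar x_t$. Then $\|\theta_{T+1}\|_2^2\ge T/4$, and $w^*=\theta_{T+1}/\|\theta_{T+1}\|_2$ gives $\mathbb E[R_T]\ge\sqrt T/2$.

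## 7 Conclusion and Discussion

Under M-convex action sets, the minimax regret is $O(d\log d)$ for up to $O(d\log d)$ corruptions. It is $\Theta(\sqrt{Cd\log d})$ for $16d\log_2d\le C\le d^{3-\varepsilon}$, and $\Theta(d^2)$ for all $C\ge d^3$. When the action sets have polynomial diameter, one deterministic, proper, polynomial-time algorithm attains all three rates, with $\Delta$ in place of $C$.

Two questions remain. For $C=d^{3-o(1)}$, our upper and lower bounds differ by a factor of up to $O(\sqrt{\log d})$. For action sets of unrestricted diameter, we do not know whether a proper learner, or a polynomial-time one, can attain the bound of Theorem 4.2.

## References

- Ahuja, R. K., and Orlin, J. B. (2001). Inverse optimization. *Operations Research*, 49(5).
- Ajtai, M., Aspnes, J., Naor, M., Rabani, Y., Schulman, L. J., and Waarts, O. (1998). Fairness in scheduling. *Journal of Algorithms*, 29(2).
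- Alon, N., Moran, S., and Moran, S. (2026). Sorting from counterexamples. arXiv:2608.21579.
- Bärmann, A., Pokutta, S., and Schneider, O. (2017). Emulating the expert: Inverse optimization through online learning. *ICML*.
- Ben-David, S., Pál, D., and Shalev-Shwartz, S. (2009). Agnostic online learning. *COLT*.
- Block, H. D., and Levin, S. A. (1970). On the boundedness of an iterative procedure for solving a system of linear inequalities. *Proceedings of the AMS*, 26.
- Cai, Y., et al. (2026). Efficient online inverse optimization with $O(d)$ regret. arXiv:2609.13440.
- Cesa-Bianchi, N., Conconi, A., and Gentile, C. (2005). A second-order perceptron algorithm. *SIAM Journal on Computing*, 34(3).
- Cesa-Bianchi, N., Mansour, Y., and Stoltz, G. (2007). Improved second-order bounds for prediction with expert advice. *Machine Learning*, 66.
- Fujishige, S. (2005). *Submodular Functions and Optimization* (2nd ed.). Elsevier.
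- Gale, D. (1957). A theorem on flows in networks. *Pacific Journal of Mathematics*, 7(2).
- Gelfand, A., Chen, Y., van der Maaten, L., and Welling, M. (2010). On herding and the perceptron cycling theorem. *NeurIPS*.
- Gollapudi, S., Guruganesh, G., Kollias, K., Manurangsi, P., Paes Leme, R., and Schneider, J. (2021). Contextual recommendations and low-regret cutting-plane algorithms. *NeurIPS*.
- Gupta, A., Guruganesh, G., Lin, H., Mirrokni, V., Paes Leme, R., and Woodruff, D. P. (2026). Optimal and efficient online inverse optimization. arXiv:2610.08735.
- Kitaoka, A. (2026). Online inverse integer linear optimization via small-gradient skipping: Constant regret and finite mistakes. arXiv:2609.09809.
- Kozlov, M. K., Tarasov, S. P., and Khachiyan, L. G. (1980). The polynomial solvability of convex quadratic programming. *USSR Computational Mathematics and Mathematical Physics*, 20(5).
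- Littlestone, N., and Warmuth, M. K. (1994). The weighted majority algorithm. *Information and Computation*, 108(2).
- Murota, K. (2003). *Discrete Convex Analysis*. SIAM.
- Oki, T., and Sakaue, S. (2026). Finite and corruption-robust regret bounds in online inverse linear optimization under M-convex action sets. *ICML*. arXiv:2602.01682.
- Sakaue, S. (2026a). Simple projection-free algorithm for contextual recommendation with logarithmic regret and robustness. arXiv:2603.20826.
- Sakaue, S. (2026b). Tight regret bound for online inverse linear optimization via multiscale matrix weights. arXiv:2609.26978.
- Sakaue, S. (2026c). Minimax-optimal small-loss regret in online convex optimization and applications to contextual search and online inverse optimization. arXiv:2611.27572.
- Sakaue, S., Tsuchiya, T., Bao, H., and Oki, T. (2025). Online inverse linear optimization: Efficient logarithmic-regret algorithm, robustness to suboptimality, and lower bound. *NeurIPS*.
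- Zhou, Z. (2026). Online inverse linear optimization with optimal regret rates and quadratic overhead per round. arXiv:2612.23967.
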